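# Near-Optimal Convergence in Games with Unknown Delays via Prediction at All Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent learners rarely know how stale their opponents' feedback is, yet optimal convergence rates under delay have required the delays to be known, shared, or communicated. This paper removes that requirement. We introduce Multi-horizon Optimistic Gradient Ascent (MOGA), an uncoupled rule that predicts future rewards at every dyadic horizon. Suppose that an adversary gives each player arbitrary delays of at most $m$, without timestamps, and that nobody knows $m$ or the smoothness of the game. In every smooth monotone game with bounded strategy sets, the strategies played in round $t$ form an $\tilde O(m/t)$-Nash equilibrium. In regular bilinear and strongly monotone games, a second restart schedule converges linearly at the rate $\exp(-\tilde\Omega(t/(m\kappa)))$, without knowing the condition number $\kappa$. For any fixed number of players, both rates are optimal up to logarithms, even against centralized algorithms that know $m$. They follow from one stability theorem: MOGA amplifies persistent adversarial gradient errors by only a polylogarithmic factor.

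## 1. Introduction

Learning in games is sensitive to delay. Convergence in zero-sum games rests on predicting the next reward, and a lag of one round already makes standard optimistic learning diverge (Fujimoto et al., 2025). Fujimoto, Abe and Ariu (2026) showed that predicting farther ahead helps. In unconstrained bilinear games with a fixed delay $m$, their Weighted Optimistic Gradient Descent-Ascent (WOGDA) converges at the rate $\exp(-\Omega(t/(\kappa^6m^2\log m)))$. Its parameters are tuned to $m$ and $\kappa$, and they leave unknown delays open.

When $m$ is common knowledge, the players can hold each strategy for $m+1$ rounds and emulate an undelayed method. For monotone problems this gives the rate $O(m/t)$, which is minimax optimal (Censor & Shehu, 2026). The difficult case is the one that independent agents face. A player with prompt feedback must slow down when an opponent's feedback is late, but nobody tells her so. A waiting time fixed in advance does not solve this: blocks of length $t^\alpha$ give the rate $t^{\alpha-1}$, and only after $m^{1/\alpha}$ rounds.

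We show that, for a fixed number of players, ignorance of the delays costs at most logarithmic factors.

- **We obtain the last-iterate rate $\tilde O(m/t)$ under arbitrary private delays** (Theorem 4.1). It holds at every round in all smooth monotone games with bounded strategy sets. A player uses only her strategy set, her gradients, and the round number.
- **We obtain linear convergence on the time scale $\tilde O(m\kappa)$** (Theorem 4.2). Neither $m$ nor $\kappa$ is known. Both rates match lower bounds up to logarithms.
- **We prove that errors barely accumulate** (Theorem 5.5). If every gradient is also corrupted adversarially by up to $\sigma$, the first rate becomes $\tilde O(m/t+\sigma)$.

**Delayed feedback in games:** Zhou et al. (2017) prove asymptotic convergence under player-specific delays, using a stability condition that excludes bilinear games. Ao et al. (2023) obtain last-iterate rates in zero-sum polymatrix games, with step sizes tuned to the delays. The closest work on unknown delays is by Esposito et al. (2026). They obtain optimal regret, and hence the rate $O(m/t)$ for *averaged* play, when the players share one delay sequence. For player-dependent delays, their players tell each other which rounds they have received. To our knowledge, no near-optimal last-iterate rate was known for unknown private delays, even in bilinear games.

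**Origins of the method:** MOGA builds on the extra prediction of Fujimoto et al. (2025, 2026). Its longest horizon acts as an anchor, as in the accelerated methods of Diakonikolas (2020), Yoon & Ryu (2021) and Cai & Zheng (2023). The anchor is reset periodically, as in Abe et al. (2025). Several time scales are combined in recursive regularization (Allen-Zhu, 2018) and aggregated momentum (Lucas et al., 2019). Our step size resembles AdaMax (Kingma & Ba, 2015), and Hsieh et al. (2021) study private adaptive step sizes in games. Comparing a trajectory with its own time shifts is the idea behind the multipliers of Zames & Falb (1968). Lee (2026) shows that errors accumulate logarithmically in dual Halpern iteration for nonexpansive maps, at the end of a prescribed horizon. We need such control at every round, while the players change their step sizes independently.

## 2. Monotone Game

Player $i\in\{1,\dots,N\}$ chooses $z_i$ from a nonempty closed convex set $\mathcal Z_i\subseteq\mathbb R^{d_i}$ to maximize $U_i(z)$. Write $W_i=\nabla_{z_i}U_i$ and $W=(W_1,\dots,W_N)$. We assume that all feasible profiles satisfy
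$$\langle W(z)-W(z'),\,z-z'\rangle\le0. \tag{Monotone}$$
Bilinear, convex-concave, and zero-sum polymatrix games have this property.

### 2.1 Delayed Feedback

Play starts from $z_0$. Before choosing $z_{i,t}$, player $i$ observes only
$$w_{i,t}=W_i(z_{1,s_1},\dots,z_{N,s_N})+\xi_{i,t}, \tag{Delayed Feedback}$$
where $\max\{0,t-1-m\}\le s_j\le t-1$ and $\|\xi_{i,t}\|\le\sigma$. An adversary chooses the indices $s_j$ and the corruption $\xi_{i,t}$ separately for each $i$ and $t$, and does not reveal them. For $t\le m$ we also allow $w_{i,t}=0$, meaning that nothing has arrived yet.

The usual model, in which every gradient arrives within $m'$ rounds, is a special case. Each player reuses her latest arrival, and $m=2m'$.

### 2.2 Notation and Assumption

Norms are Euclidean, except for $\|z\|_{\max}=\max_i\|z_i\|$. Logarithms have base 2. Let $\mathcal N_i(z_i)$ be the normal cone of $\mathcal Z_i$ at $z_i$. We measure convergence by the tangent residual (Cai et al., 2022), summed over the players:
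$$\mathrm{Res}(z)=\sum_i\min_{c\in\mathcal N_i(z_i)}\|W_i(z)-c\|.$$
Monotonicity makes $U_i$ concave in $z_i$. Hence, if every $\mathcal Z_i$ has diameter at most 1,
$$\mathrm{Gap}(z):=\sum_i\Big(\max_{z_i'\in\mathcal Z_i}U_i(z_i',z_{-i})-U_i(z)\Big)\le\mathrm{Res}(z).$$
The overhead in our bounds is
$$\Lambda(x)=N^2\log^2(x)\,\log^2(2N\log x),\qquad x\ge2 .$$

The following is assumed throughout.

**Assumption 2.1 (Smoothness).** For some $L\ge1$ and all $i,z,z'$, we have $\|W_i(z)-W_i(z')\|\le L\|z-z'\|_{\max}$ and $\|W_i(z_0)\|\le L$.

The next assumption is used only for linear convergence.

**Assumption 2.2 (Regularity).** There are an equilibrium $z_*$ and $\mu\in(0,1]$ with $\mu\|z-z_*\|_{\max}\le\mathrm{Res}(z)$ for all feasible $z$. We put $\kappa=L/\mu$.

**Remark:** The conditions $\mu\le1\le L$ and $\|W_i(z_0)\|\le L$ can always be met by enlarging $L$ and shrinking $\mu$. Assumption 2.2 holds in strongly monotone games and in unconstrained games $x^{\rm T}By$ with $B$ invertible. In the latter case, in units where $\|B\|=1$ and $\|z_0-z_*\|_{\max}\le1$, the number $\kappa$ is the condition number of $B$.

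## 3. Algorithm

### 3.1 MOGA

We describe one player and drop the index $i$. The parameters are an integer $K\ge1$ and a speed limit $V>0$. Put
$$\tau=2^K,\qquad \phi_0=\dots=\phi_{K-1}=\frac1{2K},\qquad\phi_K=\frac12 .$$
The player stores averages $a^0,\dots,a^K$ and a scale $G$. A *restart* sets every $a^k=0$ and $G=V$, and keeps the current strategy.

Let $\Pi$ be the projection onto her strategy set. In round $t$ she sets $b_t=\sum_k\phi_ka^k_{t-1}$ and, with step size $\eta=V/G$, computes
$$
\begin{aligned}
z_t&=\Pi\big(z_{t-1}+\eta(w_t-b_t)\big),& p_t&=(z_t-z_{t-1})/\eta,& g_t&=b_t+p_t,\\
v^k_t&=g_t-a^k_{t-1},& Y_t&=\Big(\sum_k\phi_k\|v^k_t\|^2\Big)^{1/2}.
\end{aligned}
\tag{MOGA}
$$
While $Y_t>G$, she doubles $G$ and recomputes these quantities with the same $w_t$. Let $G_t$ be the accepted scale. She then plays $z_t$ and sets $a^k_t=a^k_{t-1}+2^{-k}v^k_t$.

**Connection to WOGDA:** Without constraints, $g_t=w_t$ and
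$$z_t=z_{t-1}+\eta\sum_k\phi_k(w_t-a^k_{t-1}).$$
The term $k=0$ is the optimistic correction $w_t-w_{t-1}$. When $w_t$ has a steady linear trend, term $k$ is its change over $2^k$ rounds. WOGDA uses one prediction length, matched to $m$, whereas MOGA uses all dyadic lengths up to $\tau$.

**Interpretation:** If nobody moves faster than $V$, a delayed gradient differs from the current one by at most $(m+1)LV$. Delay thus becomes a bounded error. Such an error can still drive the rotation of the dynamics by resonance, at a frequency of the adversary's choosing. Horizon $2^k$ damps rotations with period near $2^k$, so every relevant frequency is damped.

**Lemma 3.1 (Dynamics of One Player).** *The doubling loop terminates. In each of the first $32\tau$ rounds after a restart, the following hold.*

1. *$w_t-g_t\in\mathcal N(z_t)$, $\;p_t=\sum_k\phi_kv^k_t$, and $\|z_t-z_{t-1}\|\le V$.*
2. *If the scale is doubled in round $t$, then $Y_t>G_t/2$.*
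3. *$\|g_t\|\le66G_t$.*
4. *If the strategies held since the restart, including the initial one, have diameter at most $\tau V/256$, then $\|g_t\|\le2Y_t+G_t/128$.*

The proof is in Appendix A.

## 4. Convergence of MOGA

We give two restart schedules. Neither depends on $m$, $L$, $\mu$, $\sigma$, $N$, or a time horizon.

### 4.1 Convergence in Monotone Games

**Doubling schedule:** Time is divided into epochs $K=1,2,\dots$. In epoch $K$, each player restarts MOGA and runs it for $32\cdot2^K$ rounds with parameters $K$ and $V=256/2^K$.

**Theorem 4.1 (Last-Iterate Rate under Unknown Delays).** *Suppose that every $\mathcal Z_i$ has diameter at most 1 and that all players follow the doubling schedule. There is an absolute constant $c$ such that, for all $t\ge1$,*
$$\mathrm{Gap}(z_t)\le\mathrm{Res}(z_t)\le c\,\Lambda(t+1)\left(\frac{(m+1)L}{t}+\sigma\right).$$

Each player can rescale her own bounded strategy set to diameter 1, because doing so preserves (Monotone).

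**Connection to prior research:** For fixed $N$ and $\sigma=0$, this is the minimax rate for a known delay, up to a factor $O((\log t\log\log t)^2)$. The bound uses only the delays up to round $t$. Hence the gap vanishes even if the delays grow as $o(t/\log^3t)$.

### 4.2 Linear Convergence in Regular Games

**Level schedule:** Each player holds a private level $K$, initially 1. Epoch $e=0,1,\dots$ of level $K$ consists of the rounds
$$32\cdot2^Ke<t\le32\cdot2^K(e+1),$$
and in these rounds $V_K(t)=2^{K^2-e}$. A player at level $K$ runs MOGA with parameters $K$ and $V_K(t)$, restarting at each epoch of that level. Before playing, she checks that
$$\|g_t\|\le2^KV_K(t).\tag{Check}$$
If the check fails, she discards the computation, moves to level $K+1$, restarts, and computes and checks the round again. This terminates because $\|g_t\|\le\|w_t\|$ directly after a restart, while the threshold tends to infinity with $K$.

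**Theorem 4.2 (Linear Convergence under Unknown Delays).** *Suppose that Assumption 2.2 holds, $\sigma=0$, and all players follow the level schedule. The strategy sets may be unbounded. There are an absolute constant $c$ and a number*
$$2\le\tau\le c\,(m+1)\kappa\,\Lambda\big(2N(m+1)\kappa\big)$$
*such that, for all $t\ge1$,*
$$\|z_t-z_*\|_{\max}\le\tau^{1+\log\tau}\,2^{-t/(32\tau)} .$$
*In particular, $\|z_t-z_*\|_{\max}\le2^{-t/(64\tau)}$ for all $t\ge128\tau\log^2\tau$.*

**Comparison with WOGDA:** In the games of Fujimoto et al. (2026), the guaranteed time scale falls from $\kappa^6m^2\log m$ to $\tilde O(\kappa m)$. The delays may now be adversarial and private, and no tuning is needed.

### 4.3 Optimality

The classical resisting-oracle construction (Nemirovsky, 1992) gives matching lower bounds. We include the short proof in Appendix D.

**Proposition 4.3 (Lower Bounds).** *Fix $t\ge1$ and any deterministic algorithm started at $z_0=0$, possibly centralized and knowing $m$. Put $n=\lceil t/(m+1)\rceil$. There are admissible delays and two-player zero-sum bilinear games with linear terms, satisfying Assumption 2.1 with $L=2$, such that:*

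1. *on balls of diameter 1, $\;\mathrm{Gap}(z_t)\ge\frac1{11(n+1)}$;*
2. *without constraints, and with any prescribed $\kappa>2$, $\;\|z_t-z_*\|_{\max}\ge\frac1{2\kappa}(1-2/\kappa)^n$.*

## 5. Proof of Theorems 4.1 and 4.2

Both theorems reduce to the analysis of one epoch. In §5.1 we control an energy while the step sizes are constant. In §5.2 we show that lowering a step size consumes energy. In §5.3 we combine the two.

Fix $K$, $V$ and $\varepsilon\ge V$. Number the rounds of the epoch, or of an initial part of it, as $1,\dots,T$ with $T\le32\tau$. In this section $z_0$ is the profile before the epoch. We assume two conditions.

- **(E1)** $\|w_{i,t}-W_i(z_t)\|\le\varepsilon$ for all $i$ and $1\le t\le T$.
- **(E2)** Each player first *waits* for some number of rounds, possibly none or all. She then restarts MOGA with parameters $K,V$ and runs it through round $T$. In each waiting round she moves by at most $V$, and there is $g_{i,t}\in w_{i,t}-\mathcal N_i(z_{i,t})$ with $\|g_{i,t}\|\le\varepsilon$.

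Choose $g_{i,0}\in W_i(z_0)-\mathcal N_i(z_{i,0})$ with $\sum_i\|g_{i,0}\|=\mathrm{Res}(z_0)=:R_0$. By (Monotone), the monotonicity of normal cones, (E1), and the speed limit,
$$\langle g_t-g_s,\,z_t-z_s\rangle\le2N\varepsilon V(t-s),\qquad0\le s<t\le T.\tag{1}$$

Call a player *active* in round $t$ if she is running MOGA and $G_{i,t}>\varepsilon$. The set $\mathcal A_t$ of active players grows with $t$. If $i\notin\mathcal A_t$, then $\|g_{i,s}\|\le66\varepsilon$ for $1\le s\le t$, by (E2) and Lemma 3.1(3). Removing these players from (1) gives
$$\sum_{i\in\mathcal A_t}\langle g_{i,t}-g_{i,s},\,z_{i,t}-z_{i,s}\rangle\le134N\varepsilon V(t-s),\qquad1\le s<t\le T.\tag{2}$$

Define
$$E_t=\sum_{i\in\mathcal A_t}\frac{Y_{i,t}^2}{G_{i,t}},\qquad\Gamma=\sum_{i\in\mathcal A_T}G_{i,T},\qquad\delta=300N\varepsilon,\qquad J=\big\lceil6K\log(3+\Gamma/\delta)\big\rceil .$$
A round $t\ge2$ is an *event* if some player in $\mathcal A_t$ doubles her scale in that round. Since $V\le\varepsilon$, a player can become active only by doubling.

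### 5.1 Analysis under Constant Step Sizes

Fix $[t_0,t_0+n]\subseteq[1,T]$ with no event in $(t_0,t_0+n]$. On this interval the active set $\mathcal A$ and its scales $G_i$ are constant. For a tuple of vectors indexed by $\mathcal A$, write $|x|^2=\sum_{i\in\mathcal A}\|x_i\|^2/G_i$.

For a window length $h$ and $t_0+h-1\le t\le t_0+n$, define
$$\bar v^k_t=\frac1h\sum_{s=t-h+1}^tv^k_s,\qquad E^h_t=\sum_k\phi_k|\bar v^k_t|^2,\qquad D^h_t=\sum_k\phi_k2^{-k}|\bar v^k_t|^2 .$$
Then $E^1_t=E_t$ and $D^h_t\ge E^h_t/\tau$. Convexity and $Y_{i,s}\le G_i$ give $E^h_t\le\Gamma$. The parallelogram law relates windows $h$ and $2h$:
$$\tfrac12\big(E^h_s+E^h_{s-h}\big)=E^{2h}_s+\tfrac14X_s,\qquad X_s:=\sum_k\phi_k|\bar v^k_s-\bar v^k_{s-h}|^2.\tag{3}$$

Longer windows are less sensitive to errors.

**Lemma 5.1 (Dynamics of Averaged Energy).** *For $t_0+h\le t\le t_0+n$,*
$$E^h_t+D^h_t\le E^h_{t-1}+\delta/h.$$

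*Proof.* The update of $a^k$ gives $v^k_s=(1-2^{-k})v^k_{s-1}+g_s-g_{s-1}$ for $s>t_0$. Averaging over the window,
$$\bar v^k_t=(1-2^{-k})\bar v^k_{t-1}+f_t,\qquad f_t=(g_t-g_{t-h})/h.\tag{4}$$
For each active player, the inequality $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$ therefore yields
$$2\langle f_{i,t},\bar v^k_{i,t}\rangle\ge(1+2^{-k})\|\bar v^k_{i,t}\|^2-\|\bar v^k_{i,t-1}\|^2 .$$
Multiply by $\phi_k/G_i$ and sum over $k$ and $i$. Since $\sum_k\phi_k\bar v^k_{i,t}=G_i(z_{i,t}-z_{i,t-h})/(hV)$, we obtain
$$E^h_t+D^h_t-E^h_{t-1}\le\frac2{h^2V}\sum_{i\in\mathcal A}\langle g_{i,t}-g_{i,t-h},\,z_{i,t}-z_{i,t-h}\rangle .$$
By (2), the right side is at most $\delta/h$. ∎

The last iterate, however, is governed by the window $h=1$. The next lemma passes between window lengths. It is the step that uses prediction at every horizon.

**Lemma 5.2 (Change of Window).** *Let $h=2^j\le\tau$, $\;t\le t_0+n$, and $t-2Jh\ge t_0+h-1$. Then some $s\in(t-2Jh,t]$ satisfies*
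$$E^h_t\le E^{2h}_s+3J\delta .$$

*Proof.* For $0\le l\le J$, let $A_l$ be the sum of $D^h_r$ over $r\in(t-2lh,t]$. Fix $l<J$ and consider the block $\mathcal B=(t-2(l+1)h,\,t-2lh]$. Let $I$ be its later half, and put $Q_k=\sum_{r\in\mathcal B}|\bar v^k_r|^2$. Then
$$A_{l+1}-A_l=\sum_k\phi_k2^{-k}Q_k .$$

We first bound $X_s$ by this dissipation. For every $k$,
$$\sum_{s\in I}|\bar v^k_s-\bar v^k_{s-h}|^2\le2Q_k,\qquad\sum_{s\in I}\Big|\frac1h\sum_{r=s-h}^{s-1}\bar v^k_r\Big|^2\le Q_k.\tag{5}$$
For $k>j$, sum (4) over $(s-h,s]$ for the horizons $k$ and $j$, and subtract. The terms $f_r$ cancel, leaving
$$\bar v^k_s-\bar v^k_{s-h}=(\bar v^j_s-\bar v^j_{s-h})+\frac1h\sum_{r=s-h}^{s-1}\bar v^j_r-\frac{2^{j-k}}h\sum_{r=s-h}^{s-1}\bar v^k_r .$$
With (5), this gives
$$\sum_{s\in I}|\bar v^k_s-\bar v^k_{s-h}|^2\le9Q_j+3\cdot2^{j-k}Q_k .$$
For $k\le j$ the same bound follows directly from (5). Because $\phi_j\ge1/(2K)$, we have $Q_j\le2Kh(A_{l+1}-A_l)$. Summing with weights $\phi_k$ therefore gives $\sum_{s\in I}X_s\le21Kh(A_{l+1}-A_l)$. So some $s\in I$ has $X_s/4\le6K(A_{l+1}-A_l)$.

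Both $s$ and $s-h$ lie in $\mathcal B$. Sum Lemma 5.1 from each of them up to $t$, average the two bounds, and apply (3):
$$E^h_t\le E^{2h}_s+6K(A_{l+1}-A_l)-A_l+2J\delta .$$

It remains to find $l<J$ with $6K(A_{l+1}-A_l)\le A_l+J\delta$. If there were none, then
$$A_J+J\delta>\Big(1+\frac1{6K}\Big)^JJ\delta\ge2^{J/(6K)}J\delta\ge3J\delta+\Gamma .$$
But Lemma 5.1 gives $A_J\le E^h_{t-2Jh}+2J\delta\le\Gamma+2J\delta$, a contradiction. ∎

**Lemma 5.3 (Energy between Events).**
$$E_{t_0+n}\le2^{-n/(2\tau)}E_{t_0}+20JK\delta .$$

*Proof.* Let $H$ be the largest power of two not exceeding $\max\{1,n/(8J)\}$. Then $n/H\le16J$. Also $H\le\tau$, since $J\ge10$ and $n\le32\tau$.

Starting from $t_0+n$, apply Lemma 5.2 successively with $h=1,2,\dots,H/2$. These steps reach back at most $2J(H-1)\le n/4$ rounds in total, so each is admissible. We obtain $s\ge t_0+3n/4$ with
$$E_{t_0+n}\le E^H_s+3JK\delta .$$

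There are at least $n/2$ steps from $t_0+H-1$ to $s$. Lemma 5.1, together with $D^H\ge E^H/\tau$ and $(1+1/\tau)^\tau\ge2$, gives
$$E^H_s\le2^{-n/(2\tau)}E^H_{t_0+H-1}+16J\delta .$$

Finally, (3) and Lemma 5.1 give $E^{2h}_{t_0+2h-1}\le E^h_{t_0+h-1}+\delta/2$ for $h=1,2,\dots,H/2$. Hence $E^H_{t_0+H-1}\le E_{t_0}+K\delta/2$. Combining the three bounds proves the lemma. ∎

### 5.2 Evaluation of Step-Size Changes

Let $P_t$ be the sum of $G_{i,t}$ over the players in $\mathcal A_t$ who double in round $t$.

**Lemma 5.4 (Doubling Consumes Energy).** *We have $E_1\le R_0+\delta$ and $P_1\le4E_1$. At every event $t$,*
$$E_t+P_t/8\le2^{-1/(2\tau)}E_{t-1}+\delta .$$

*Proof.* For $i\in\mathcal A_1$ we have $v^k_{i,1}=p_{i,1}=g_{i,1}$, so $\langle g_{i,1},z_{i,1}-z_{i,0}\rangle=VY_{i,1}^2/G_{i,1}$. For any other player this inner product is at least $-66\varepsilon V$. Moreover $\langle g_0,z_1-z_0\rangle\le VR_0$. Thus (1) gives $E_1\le R_0+68N\varepsilon$. Lemma 3.1(2) gives $P_1\le4E_1$.

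Now let $t$ be an event. Fix $i\in\mathcal A_t$ and drop the index. Put
$$\Delta=g_t-g_{t-1},\qquad\hat Y^2=\sum_k\phi_k\|g_{t-1}-a^k_{t-1}\|^2,$$
where $a^k_{t-1}=0$ if the player has just restarted. If she was active in round $t-1$, then $\hat Y\le(1-1/\tau)Y_{t-1}$. Otherwise $\hat Y\le\varepsilon$, whether she was running or waiting.

Since $v^k_t=\Delta+(g_{t-1}-a^k_{t-1})$,
$$\frac2V\langle\Delta,z_t-z_{t-1}\rangle=\frac{Y_t^2-\hat Y^2+\|\Delta\|^2}{G_t}.\tag{6}$$

If she does not double, she was already active, and (6) is at least
$$\frac{Y_t^2}{G_t}-\Big(1-\frac1\tau\Big)^2\frac{Y_{t-1}^2}{G_{t-1}}.$$

If she doubles, we use $\|\Delta\|^2\ge Y_t^2/2-\hat Y^2$ and $Y_t>G_t/2$. Then (6) is at least
$$\frac{Y_t^2}{G_t}+\frac{G_t}8-\frac{2\hat Y^2}{G_t}.$$
If she was already active, the subtracted term is at most $(1-1/\tau)^2Y_{t-1}^2/G_{t-1}$, because $G_t\ge2G_{t-1}$. Otherwise it is at most $2\varepsilon$.

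Summing over $\mathcal A_t$ and applying (2) gives $E_t+P_t/8\le(1-1/\tau)^2E_{t-1}+270N\varepsilon$, which implies the claim. ∎

### 5.3 Combination of Energy and Step Sizes

Put $R_t=\sum_i\|g_{i,t}\|+N\varepsilon$ for $t\ge1$. By (E1), $\mathrm{Res}(z_t)\le R_t$.

**Theorem 5.5 (Stability of MOGA).** *There is an absolute constant $c_0\ge1$ such that the following hold under (E1) and (E2).*

**(a)** *For $1\le t\le T$,*
$$R_t\le900R_0+c_0\Lambda(\tau)\varepsilon .$$

**(b)** *If $T=32\tau$ and each player's strategies $z_{i,0},\dots,z_{i,T}$ have diameter at most $\tau V/256$, then*
$$R_T\le R_0/4+c_0\Lambda(\tau)\varepsilon .$$

*Proof.* Let $S$ be the number of events, and put $\mathrm{ER}=21(S+1)JK\delta$. Apply Lemmas 5.3 and 5.4 alternately over $[1,T]$. This gives
$$E_T\le2^{-(T-1)/(2\tau)}E_1+\mathrm{ER},\qquad\frac18\sum_{t\ge2}P_t\le E_1+\mathrm{ER}.\tag{7}$$
Each active player's final scale is counted in some $P_t$, so
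$$\Gamma\le\sum_{t\ge1}P_t\le12E_1+8\,\mathrm{ER}.\tag{8}$$

The error $\mathrm{ER}$ depends on $\Gamma$, but only logarithmically. Put $x=\Gamma/\delta$. An active scale lies in $(\varepsilon,\Gamma]$ and at least doubles at each change, so $S\le N\log(2+600Nx)$. Therefore
$$\mathrm{ER}=O\big(NK^2\log^2(N(3+x))\big)\,\delta .$$
For all $A\ge2$ and $x\ge0$,
$$A\log^2(3+x)\le10^{-5}x+O(A\log^2A).$$
Indeed, the first term on the right suffices when $x$ exceeds a large constant times $A^2$, and the second suffices otherwise. Writing $\Lambda=\Lambda(\tau)$, we get
$$\mathrm{ER}\le10^{-5}\Gamma+O(\Lambda\varepsilon).$$
Together with (8) and $E_1\le R_0+\delta$, this yields
$$\Gamma\le13R_0+O(\Lambda\varepsilon).\tag{9}$$

Lemma 3.1(3) gives $R_t\le66\Gamma+67N\varepsilon$, which proves (a).

For (b), Lemma 3.1(4) shows that every active player satisfies
$$\|g_{i,T}\|\le2Y_{i,T}+\frac{G_{i,T}}{128}\le\frac{128\,Y_{i,T}^2}{G_{i,T}}+\frac{G_{i,T}}{64}.$$
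By (7), $E_T\le2^{-15}E_1+\mathrm{ER}$. Using (9),
$$R_T\le128E_T+\frac\Gamma{64}+67N\varepsilon\le\Big[2^{-8}+13\Big(\frac{128}{10^5}+\frac1{64}\Big)\Big]R_0+O(\Lambda\varepsilon).$$
The bracket is less than $1/4$. ∎

The main theorems follow by taking $\varepsilon=2(m+1)LV+\sigma$. Full proofs are in Appendices B and C.

*Proof sketch of Theorem 4.1.* From one epoch to the next, $\varepsilon$ shrinks by a factor of at most 2, while the inherited residual shrinks by a factor of 4. The residual therefore stays $O(\Lambda\varepsilon)$, and $V=O(1/t)$.

*Proof sketch of Theorem 4.2.* Consider a level with $\tau\approx\Lambda(m+1)\kappa$. Players below this level have passed a stricter check, so they count as waiting in (E2). Part (a) and regularity supply the diameter bound for part (b). The residual bound then halves in every epoch, and nobody passes beyond this level.

## 6. Discussion

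**Beyond smoothness and monotonicity:** Theorem 5.5 does not use continuity of $W$. If $W$ is Hölder continuous with exponent $\nu\in(0,1]$, Appendix B with $\varepsilon=2L(2(m+1)V)^\nu+V+\sigma$ gives the rate $\tilde O(L((m+1)/t)^\nu+\sigma)$ for the same algorithm. If each $W_i$ is only within $\sigma$ of the corresponding block of a smooth monotone field, the difference counts as corruption, and the bound of Theorem 4.1 on $\mathrm{Res}$ still holds.

**Remaining gaps:** We do not know whether the factor $\Lambda$, with its logarithms and its $N^2$, can be removed. Our constants are large, and we have not run experiments. Theorem 4.2 requires a unique equilibrium and allows a large initial transient in unbounded domains. The players share a round counter, and the guarantees concern self-play only. Each player stores $O(\log t)$ vectors under the doubling schedule and $O(\log\tau)$ under the level schedule, compared with $O(1)$ for WOGDA.

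**Conclusion:** A delay of $m$ rounds slows learning in monotone games by a factor of $m$ in the worst case. For a fixed number of players who predict at all horizons, making the delays unknown, private, and adversarial costs only a further polylogarithmic factor.

## References

- Abe, K., Sakamoto, M., Ariu, K., and Iwasaki, A. Boosting perturbed gradient ascent for last-iterate convergence in games. *ICLR*, 2025.
- Allen-Zhu, Z. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Ao, R., Cen, S., and Chi, Y. Asynchronous gradient play in zero-sum multi-agent games. *ICLR*, 2023.
- Cai, Y., Oikonomou, A., and Zheng, W. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
- Cai, Y. and Zheng, W. Doubly optimal no-regret learning in monotone games. *ICML*, 2023.
- Censor, Y. and Shehu, Y. Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460, 2026.
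- Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.
- Esposito, E., Jacobsen, A., Qiu, H., Ryabchenko, A., and Zhang, M. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.
- Fujimoto, Y., Abe, K., and Ariu, K. Learning from delayed feedback in games via extra prediction. *NeurIPS*, 2025.
- Fujimoto, Y., Abe, K., and Ariu, K. Linear convergence in games with delayed feedback via extra prediction. arXiv:2602.17486, 2026.
- Hsieh, Y.-G., Antonakopoulos, K., and Mertikopoulos, P. Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium. *COLT*, 2021.
- Kingma, D. P. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.
- Lee, J. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484, 2026.
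- Lucas, J., Sun, S., Zemel, R., and Grosse, R. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.
- Nemirovsky, A. S. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.
- Yoon, T. and Ryu, E. K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
- Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.
- Zhou, Z., Mertikopoulos, P., Bambos, N., Glynn, P. W., and Tomlin, C. Countering feedback delays in multi-agent learning. *NeurIPS*, 2017.

# Appendix

## A. Proof of Lemma 3.1

Since $\sum_k\phi_k=1$,
$$\sum_k\phi_kv^k_t=p_t,\qquad Y_t^2=\|p_t\|^2+\sum_k\phi_k\|a^k_{t-1}-b_t\|^2.\tag{A1}$$
The last sum does not depend on $G$, and $\|p_t\|\le\|w_t-b_t\|$ because $\Pi$ is nonexpansive. So the loop terminates.

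**(1)** The optimality condition of the projection is $w_t-b_t-p_t\in\mathcal N(z_t)$. Also $\|z_t-z_{t-1}\|=V\|p_t\|/G_t\le VY_t/G_t\le V$.

**(2)** Let $p$ belong to the accepted step size $\eta$, and $p'$ to the rejected step size $2\eta$. Monotonicity of the normal cone gives $\langle p'-p,\,p-2p'\rangle\ge0$. Hence $\|p\|^2+2\|p'\|^2\le3\|p\|\|p'\|$, which forces $\|p\|\ge\|p'\|$. By (A1), $Y_t$ is at least the rejected value, and that value exceeded $G_t/2$.

**(3)** With sums over the rounds since the restart,
$$\sum_{s<t}p_s=\sum_k\phi_k2^ka^k_{t-1}=\sum_k\phi_k2^k(g_t-v^k_t).$$
Since $\sum_k\phi_k2^k\ge\tau/2$ and $2^k\le\tau$,
$$\|g_t\|\le2Y_t+\frac2\tau\Big\|\sum_{s<t}p_s\Big\|.\tag{A2}$$
The sum has at most $32\tau$ terms, each of norm at most $G_t$. So $\|g_t\|\le66G_t$.

**(4)** We have $V\sum_{s<t}p_s=\sum_{s<t}G_s(z_s-z_{s-1})$, and $G_s$ is nondecreasing. Summation by parts writes this as a nonnegative combination of the vectors $z_{t-1}-z_{s-1}$, with total weight at most $G_t$. Hence $\|\sum_{s<t}p_s\|\le\tau G_t/256$, and (A2) gives the claim. ∎

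## B. Proof of Theorem 4.1

In epoch $K$, put $\tau=2^K$, $V=256/\tau$, and $\varepsilon_K=2(m+1)LV+\sigma\ge V$. We check (E1) in two cases.

- If $m+1\ge\tau/2$, then $\varepsilon_K\ge2L+\sigma$. Since the diameters are at most 1, this bounds the feedback error, also when $w_{i,t}=0$.
- If $m+1<\tau/2$, then $K\ge2$ and every round $t$ of the epoch exceeds $m$. The last $m+1$ moves belong to epochs $K-1$ and $K$, so each has length at most $2V$. Assumption 2.1 bounds the error by $\varepsilon_K$.

Condition (E2) holds with no waiting. The diameter condition holds because $\tau V/256=1$.

Put $M_K=c_0\Lambda(2^K)\varepsilon_K$, so that $M_K\le2M_{K+1}$. We claim that the residual before epoch $K$ is at most $4M_K$. For $K=1$, it is at most $NL\le M_1$. If the claim holds for $K$, Theorem 5.5(b) bounds the residual after that epoch by $2M_K\le4M_{K+1}$.

Theorem 5.5(a) now gives $\mathrm{Res}(z_t)\le3601M_K$ throughout epoch $K$. Its rounds satisfy $32(\tau-2)<t\le64\tau$. Thus $\tau\le t+1$ and $V\le2^{14}/t$, and the theorem follows. ∎

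## C. Proof of Theorem 4.2

Let $\tau=2^K\ge2$ be the smallest power of two with
$$\tau\ge2^{22}c_0\,(m+1)\kappa\,\Lambda(\tau).\tag{A3}$$
Since $\Lambda$ is polylogarithmic in its argument, $\tau$ obeys the stated upper bound. For every $K'<K$ and every $t$,
$$V_{K'}(t)\le2^{K'}V_{K'}(t)\le V_K(t),\tag{A4}$$
because $K'^2+K'\le K^2$ and level $K'$ has completed at least as many epochs as level $K$.

We show by induction on $t$ that (Check) never fails at level $K$. Suppose that it has not failed before round $t$. Consider the trajectory through round $t$ in which any level-$K$ computation in round $t$ is accepted without the check. All levels on this trajectory are at most $K$. The feedback in round $t$ refers only to earlier strategies, so (Delayed Feedback) still holds.

Take epoch $e$ of level $K$, truncated at round $t$. Put $V=2^{K^2-e}$ and $\varepsilon_e=2(m+1)LV$.

*Condition (E1).* By (A4), all moves have length at most $V$ in this epoch and at most $2V$ in the preceding one. Since $m+1\le\tau$, a delayed gradient has error at most $\varepsilon_e$. Empty feedback occurs only in rounds $s\le m$. There $e=0$ and $V\ge1$, so $\|W_i(z_s)\|\le L+mLV\le\varepsilon_0$.

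*Condition (E2).* A player below level $K$ has passed her own check. By (A4), she moves by at most $V$ and has $\|g_{i,s}\|\le V\le\varepsilon_e$. She is therefore waiting. A player at level $K$ restarts at the beginning of the epoch or on reaching that level.

Put $M_e=c_0\Lambda(\tau)\varepsilon_e$. We claim that the residual before epoch $e$ is at most $4M_e$. For $e=0$, it is at most $NL\le M_0$. Given the claim for $e$, Theorem 5.5(a) and (A3) show that, throughout the epoch,
$$R_s\le3601M_e\le\mu\tau V/512.\tag{A5}$$
By Assumption 2.2, all profiles of the epoch, and the one preceding it, lie within $\tau V/512$ of $z_*$. If the epoch is complete, Theorem 5.5(b) therefore applies. It bounds the final residual by $2M_e=4M_{e+1}$, which proves the claim.

In round $t$, (A5) gives $\|g_{i,t}\|\le\tau V$ for every player. So the check at level $K$ passes, and the trajectory we considered is the actual one. This completes the induction on $t$.

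Finally, round $t$ lies in an epoch with $e\ge t/(32\tau)-1$. Hence
$$\|z_t-z_*\|_{\max}\le\tau V/512\le2^{K^2+K-t/(32\tau)} .$$
For $t\ge128\tau K^2$, the exponent is at most $-t/(64\tau)$. ∎

## D. Proof of Proposition 4.3

In the rounds $(l-1)(m+1)<s\le l(m+1)$, the adversary returns $W(z_{(l-1)(m+1)})$. Then $z_t$ depends on only $n$ queried profiles. Count $z_t=(x_t,y_t)$ itself as query $n+1$.

For $\rho\in(0,1)$ and orthonormal vectors $e_1,\dots,e_{n+1}\in\mathbb R^{3n+3}$, consider the zero-sum payoff
$$x^{\rm T}(By-\beta e_1),\qquad B=I-\rho\sum_{l=1}^ne_{l+1}e_l^{\rm T},\qquad\beta=\tfrac12\sqrt{1-\rho^2}.$$
The singular values of $B$ lie in $[1-\rho,2]$. The equilibrium is $x_*=0$ and $y_*=\beta\sum_l\rho^{l-1}e_l$, with $\|y_*\|\le1/2$.

After seeing query $l$, choose $e_l$ orthogonal to the earlier $e_j$ and to both strategies in each of the first $l$ queries. The answer to query $l$ then depends only on $e_1,\dots,e_l$, so these choices are consistent.

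The vector $q=\sum_l\rho^{n+1-l}e_l$ satisfies $B^{\rm T}q=e_{n+1}$, which is orthogonal to $y_t$. Also $\|q\|\le(1-\rho^2)^{-1/2}$. Therefore
$$\|By_t-\beta e_1\|\ge\frac{\beta\rho^n}{\|q\|}\ge\frac12(1-\rho)\rho^n .$$

On balls of radius $1/2$ about the origin, $\mathrm{Gap}(z_t)\ge\frac12\|By_t-\beta e_1\|$, because $y_*$ holds the payoff at zero. Taking $\rho=n/(n+1)$ proves the first claim.

Without constraints, $\|y_t-y_*\|\ge\frac12\|By_t-\beta e_1\|$, and Assumption 2.2 holds with $\mu=1-\rho$. Taking $\rho=1-2/\kappa$ proves the second. ∎
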